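# The two-level shifted Laplace preconditioner for Helmholtz problems: Resolvent analysis and an asymptotically sharp GMRES rate on uniform meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** García Ramos and Nabben proved that GMRES with the two-level deflated shifted Laplacian converges independently of the wavenumber $k$ if the coarse mesh size $H$ makes $Hk^2$ small. We work in their setting (linear elements, convex polyhedra, shift $\varepsilon\sim k^2$, exact solves) and analyze the method in terms of $\mu=k^3H^2$. For small $\mu$ the preconditioned matrix is within $O(\mu)$ of the identity, which proves the condition $Hk^{3/2}\le c$ suggested by their experiments. Our main result concerns the range beyond this threshold. On uniform meshes of a square or cube with $kH$ small, $O((1+\mu)^{2+CkH})$ iterations halve the residual. The exponent $2$ is sharp on these meshes: as $k\to\infty$ with $\mu\to\mu_*\ge1$, the worst-case number of iterations for a small tolerance $\tau$ is of exact order $\mu_*^2\log(1/\tau)$. On general meshes the upper bound holds with explicit dependence on the discrete stability constants. Finally, if the fine problem is stable and $(kH)^2\log(2+\mu)$ is small, a suitable shift in the coarse matrix lowers the count to $O(1+\mu\log(2+\mu))$ on any shape-regular coarse mesh.

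## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a convex polygon or polyhedron with boundary $\Gamma$. This paper is about the iterative solution of the impedance problem

$$-\Delta u-k^2u=f_1\ \text{ in }\Omega,\qquad \partial_nu-iku=f_2\ \text{ on }\Gamma. \tag{1.1}$$

Linear finite elements on a mesh of size $h$ turn (1.1) into a non-Hermitian, indefinite system $\mathbf A\mathbf u=\mathbf f$. Because of the pollution effect one usually takes $k^3h^2\lesssim1$ [21], so the system is very large.

The shifted Laplace preconditioner [6] is the matrix $\mathbf A_\varepsilon$ obtained by replacing $k^2$ with $k^2+i\varepsilon$ in the differential equation. It gives $k$-independent GMRES convergence when $\varepsilon/k$ is small [9], whereas multigrid needs $\varepsilon\sim k^2$ to invert it [3]. To compensate for a large shift, one can add a deflation step on a coarse mesh of size $H$ [5, 18]. With the prolongation $\mathbf P$ and $\mathbf A_H=\mathbf P^*\mathbf A\mathbf P$, the resulting preconditioner is

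$$\mathbf B_\varepsilon=\mathbf A_\varepsilon^{-1}(\mathbf I-\mathbf A\mathbf Q)+\mathbf Q,\qquad \mathbf Q=\mathbf P\mathbf A_H^{-1}\mathbf P^*. \tag{1.2}$$

García Ramos and Nabben [10] showed by a field-of-values argument that GMRES for $\mathbf A\mathbf B_\varepsilon$ converges independently of $k$ if $Hk^2$ is small. They observed the same behaviour numerically for $H\sim k^{-3/2}$.

Subsequent theory has mostly concerned two-level Schwarz methods. Galkowski and Spence [7] obtain $k$-independent convergence when the coarse Galerkin method is quasi-optimal, which for linear elements again means that $Hk^2$ is small. Graham and Spence [13] treat polynomial degrees growing like $\log k$. The closest result to ours is that of Galkowski, Spence and Tournier [8], for problems with absorbing layers. For linear elements and nontrapping problems it gives $O(\log k)$ iterations when

$$\mu:=k^3H^2$$

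is small, and their experiments show rapid growth for large $\mu$. Local Fourier analysis attributes such growth to the difference between the fine and coarse phase speeds [19, 20]. We know of no earlier theorem that identifies the order of this growth.

Our main result, Theorem 3.1, does so for (1.2) with $\varepsilon\sim k^2$ and exact solves. Part (a) replaces the hypothesis of [10] by $\mu\le c$, with no logarithmic loss. Part (b) covers all $\mu$, provided that $kH$ is small and the two Galerkin matrices are nonsingular. Part (c) treats uniform meshes of the unit square or cube. There, in the limit $k\to\infty$, $\mu\to\mu_*$, the worst-case relative residual after $n$ steps lies between

$$c\,(1+C/\mu_*^2)^{-n/2}\qquad\text{and}\qquad 2\,(1+c/\mu_*^2)^{-n/2}.$$

In this limit the iteration count is therefore *quadratic* in the accumulated phase error, which is of order $\mu$. Theorem 5.1 shows that a shift in the coarse matrix makes the count almost linear in $\mu$, under the assumptions stated in the abstract.

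Section 2 collects finite element estimates and a resolvent bound for GMRES. Section 3 states the main theorem and proves it for general meshes. Section 4 deals with uniform meshes, and Section 5 with the shifted coarse matrix.

## 2. Preliminaries: Variational formulation, finite elements and GMRES

Throughout, $k\ge1$ and $\varepsilon=\beta k^2$ with $\beta>0$ fixed. The constants $c,C$, and those implied by $\lesssim$ and $\sim$, depend only on $\Omega$, $\beta$ and the shape regularity of the meshes, unless stated otherwise. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product, norm and operator norm of $L^2(\Omega)$. A subscript $\Gamma$ refers to $L^2(\Gamma)$, and $\|u\|_{1,k}^2=\|\nabla u\|^2+k^2\|u\|^2$.

For $\delta\ge0$ let

$$a_\delta(u,v)=(\nabla u,\nabla v)-(k^2+i\delta)(u,v)-ik(u,v)_\Gamma,\qquad a=a_0.$$

Define $S^\delta f\in H^1(\Omega)$ by $a_\delta(S^\delta f,v)=(f,v)$ for all $v\in H^1(\Omega)$, and put $S=S^0$.

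**Theorem 2.1** ([16, Prop. 8.1.4] for $d=2$, [14] for $d=3$). *The operator $S$ is well defined, and $\|Sf\|_{1,k}\lesssim\|f\|$ for $f\in L^2(\Omega)$.*

### 2.1. Finite element approximation

Let $\mathcal V_H\subset\mathcal V_h$ be the P1 spaces on nested, conforming, shape-regular simplicial meshes. For $\ell\in\{h,H\}$, let $I_\ell$ be the nodal interpolation operator and $S^\delta_\ell:L^2(\Omega)\to\mathcal V_\ell$ the Galerkin approximation of $S^\delta$. Taking imaginary parts shows that $S_\ell^\delta$ exists for $\delta>0$, with

$$\|S^\delta\|\le1/\delta,\qquad\|S^\delta_\ell\|\le1/\delta. \tag{2.1}$$

If the Galerkin matrix of $a$ on $\mathcal V_\ell$ is nonsingular, we put $S_\ell=S^0_\ell$ and define the stability constant

$$\sigma_\ell=1+k\|S_\ell\|.$$

Since $a_\eta=a_\delta+i(\delta-\eta)(\cdot,\cdot)$, we have

$$S^\delta-S^\eta=i(\delta-\eta)S^\delta S^\eta,\qquad (I+i\varepsilon S^{\varepsilon+\eta})^{-1}=I-i\varepsilon S^\eta. \tag{2.2}$$

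The same identities hold with a subscript $\ell$ whenever the operators exist.

**Lemma 2.2** (Approximation of the shifted problem). *Let $\varepsilon\le\delta\le\varepsilon+k^2$ and $k\ell\le1$.*

*(a) If $w\in H^1(\Omega)$ and $a_\delta(w,v)=0$ for all $v\in\mathcal V_\ell$, then $\|w\|\lesssim\ell\|w\|_{1,k}$.*

*(b) $\|S^\delta-S^\delta_\ell\|\lesssim\ell^2$.*

*Proof.* The form $a_\delta$ is uniformly continuous in $\|\cdot\|_{1,k}$, because $\|u\|_\Gamma^2\lesssim\|u\|\|u\|_{H^1}$. It is uniformly coercive, because

$$\|u\|_{1,k}^2\le\operatorname{Re}a_\delta(u,u)-2k^2\delta^{-1}\operatorname{Im}a_\delta(u,u).$$

With (2.1), it follows that $u=S^\delta f$ satisfies $k\|u\|_{1,k}+\|\Delta u\|\lesssim\|f\|$.

We claim that $|u|_{H^2}\lesssim\|f\|$. Choose a bounded vector field $F$ with $F\cdot n=1$ on $\Gamma$. Where at most two faces meet, a constant field works locally, and we glue such fields with a smooth partition of unity. Near a vertex in three dimensions we take the partition homogeneous of degree zero, so that $|\nabla F|\lesssim1/r$, with $r$ the distance to the vertex. Using Hardy's inequality in that case, we get $\|uF\|_{H^1}\lesssim\|u\|_{H^1}$.

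The field $E=\nabla u-ikuF$ has zero normal trace, and its divergence and curl lie in $L^2$. On a convex domain every such field satisfies $\|E\|_{H^1}\lesssim\|E\|+\|\operatorname{div}E\|+\|\operatorname{curl}E\|$ ([12, Ch. I, §3], [1, Thm. 2.17]). Hence $|u|_{H^2}\lesssim\|\Delta u\|+k\|u\|_{H^1}\lesssim\|f\|$.

Consequently $\|u-I_\ell u\|_{1,k}\lesssim\ell\|f\|$, and the same holds for the adjoint solution $\overline{S^\delta\bar f}$. The Aubin–Nitsche argument gives (a). Céa's lemma and (a) give (b). ∎

### 2.2. The shifted Laplace preconditioner and GMRES

Let $\mathbf M$ be the mass matrix, so that $\mathbf A_\varepsilon=\mathbf A-i\varepsilon\mathbf M$. As in [10], we identify a vector $\mathbf g$ with the function $g\in\mathcal V_h$ whose nodal values are $\mathbf M^{-1}\mathbf g$. Then $\|\mathbf g\|_{\mathbf M^{-1}}=\|g\|$. Define the following operators on $L^2(\Omega)$:

$$K=I+i\varepsilon S^\varepsilon,\qquad K_\ell=I+i\varepsilon S^\varepsilon_\ell.$$

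The matrix $\mathbf A\mathbf A_\varepsilon^{-1}=\mathbf I+i\varepsilon\mathbf M\mathbf A_\varepsilon^{-1}$ represents $K_h|_{\mathcal V_h}$. By Theorem 2.1, (2.2) and Lemma 2.2, for $k\ell\le1$,

$$\|K-K_\ell\|\lesssim k^2\ell^2,\qquad\|K^{-1}\|\lesssim k,\qquad\|K_\ell^{-1}\|=\|I-i\varepsilon S_\ell\|\lesssim k\sigma_\ell, \tag{2.3}$$

where the last bound assumes that $S_\ell$ exists.

For an operator $T$ on a finite-dimensional Hilbert space, the worst-case relative GMRES residual after $n$ steps is

$$\rho_n(T)=\sup_{\|f\|=1}\ \min\{\|p(T)f\|:\ \deg p\le n,\ p(0)=1\}.$$

We bound it through the resolvent of $T$ in a sector. For $\Lambda>0$ and $0\le\theta\le\pi/6$ let

$$\Sigma(\Lambda,\theta)=\Big\{\tfrac1{8\Lambda}+re^{i\varphi}:\ r\ge0,\ |\varphi|\le\tfrac\pi2-\theta\Big\}.$$

The triangle inequality gives

$$\operatorname{Re}z-|z|\sin\theta\ge\frac1{16\Lambda}\qquad\text{for }z\in\Sigma(\Lambda,\theta). \tag{2.4}$$

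The next lemma uses Carleman's classical device of inserting an exponential weight into Cauchy's formula. Related polynomial approximation arguments for GMRES appear in [2, 11].

**Lemma 2.3** (A resolvent criterion). *Let $\|T^{-1}\|\le\Lambda$, $|\omega|=1$ and $C_0\ge1$. Suppose that for all $z\in\omega\,\Sigma(\Lambda,\theta)$ the operator $T-z$ is invertible and*

$$\|(T-z)^{-1}\|\le C_0\Lambda(1+\Lambda|z|)^2.$$

*Then $\rho_n(T)\le2^{-\lfloor n/N\rfloor}$ for an integer $N\le C(\Lambda\|T\|)^{1+\theta}$, where $C$ depends only on $C_0$.*

*Proof.* Put

$$Z=8\Lambda\bar\omega T-I,\qquad Y=2(I-Z)^{-1}=(I-4\Lambda\bar\omega T)^{-1}.$$

The bound on $T^{-1}$ gives $\|Y\|\le1/3$. In the sector $|\arg\zeta|\le\pi/2-\theta$ the hypothesis yields $\|(\zeta-Z)^{-1}\|\le C_0|1+\zeta|^2$.

Let $R=18\Lambda\|T\|$, so that $R\ge\max(18,2\|Z\|)$, and let $b=\pi/(\pi-2\theta)\le1+\theta$. For $t>0$ put

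$$\Psi(\zeta)=16(1+\zeta)^{-3}\exp\big(t(\zeta^b-1)\big).$$

Since $\Psi(1)=2$, Cauchy's formula on the sector truncated at radius $R$ reads

$$Y=\frac1{2\pi i}\oint\frac{\Psi(\zeta)}{\zeta-1}(\zeta-Z)^{-1}\,d\zeta.$$

On the two straight sides, $\operatorname{Re}\zeta^b=0$ and $|\zeta-1|\ge|1+\zeta|/2$. The integrand there has norm at most $32C_0e^{-t}|1+\zeta|^{-2}$. Fix $t=t(C_0)$ so that these sides contribute at most $1/40$.

On the arc, replace $(\zeta-Z)^{-1}$ by $\sum_{j=0}^NZ^j\zeta^{-j-1}$. The error is at most $2^{-N}e^{tR^b}$, which is below $1/40$ for some $N\le CR^b$. We have constructed a polynomial $p$ of degree at most $N$ with $\|p(T)-Y\|\le1/20$.

The same estimates apply with the scalar $-1$ in place of $Z$, and give $|p(0)-1|\le1/20$. Therefore $\|p(T)/p(0)\|\le1/2$, and we take powers of $p/p(0)$. ∎

## 3. The two-level preconditioner beyond the pollution threshold

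By a *uniform mesh* of size $\ell$, $1/\ell\in\mathbb N$, we mean the standard (Kuhn) triangulation of $(0,1)^d$. Each grid cube of side $\ell$ is split into the $d!$ simplices determined by the ordering of its local coordinates. Two such meshes are nested if $H/h$ is an integer.

Write $\rho_n=\rho_n(\mathbf A\mathbf B_\varepsilon)$, taken in the inner product induced by $\mathbf M^{-1}$, and recall that $\mu=k^3H^2$.

**Theorem 3.1.** *There are constants $c_0,c_1,c,C>0$ with the following properties.*

*(a) If $\mu\le c_0$, then $\mathbf A$ and $\mathbf A_H$ are nonsingular and*

$$\|\mathbf I-\mathbf A\mathbf B_\varepsilon\|_{\mathbf M^{-1}}\le C\mu\le\tfrac12,\qquad\text{so that}\quad\rho_n\le(C\mu)^n.$$

*The same bound holds for every shift in $(0,\beta k^2]$.*

*(b) If $kH\le c_1$ and $\mathbf A,\mathbf A_H$ are nonsingular, then $\rho_n\le2^{-\lfloor n/N\rfloor}$ with*

$$N\le C\big[(1+\mu\sigma_h)(1+\mu\sigma_H)\big]^{1+CkH}.$$

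*(c) Let $\Omega=(0,1)^d$ carry uniform meshes with $H/h\in\{2,3,\dots\}$. If $kH\le c_1$, then $\mathbf A,\mathbf A_H$ are nonsingular and (b) holds with*

$$N\le C(1+\mu)^{2+CkH}.$$

*Along any sequence with $k\to\infty$ and $\mu\to\mu_*\in(0,\infty)$, and for every $n$,*

$$c\Big(1+\frac C{\mu_*^2}\Big)^{-n/2}\le\liminf\rho_n\le\limsup\rho_n\le2\Big(1+\frac c{\mu_*^2}\Big)^{-n/2}. \tag{3.1}$$

The constants in (3.1) depend on neither $n$ nor $\mu_*$. So for $\mu_*\ge1$, for $\tau$ below a fixed constant, and for $k$ sufficiently large, the least $n$ with $\rho_n\le\tau$ satisfies $n\sim\mu_*^2\log(1/\tau)$. In particular the exponent in (a) is optimal. A condition $Hk^s\le C$ with $s<3/2$ admits every value of $\mu_*$, and hence cannot guarantee a bounded iteration count.

**Outline of the proof of Theorem 3.1.**

1. Proposition 3.2 writes the preconditioned operator as the quotient $K_hK_H^{-1}$ of two one-level operators. This gives (a), and bounds the operator and its inverse.
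2. Lemma 3.3 bounds the resolvent in a sector that almost fills the upper half-plane. Together with Lemma 2.3 this gives (b).
3. Lemma 4.1 bounds $\sigma_h$ and $\sigma_H$ on uniform meshes.
4. Lemma 4.2 identifies the high-frequency limit of the discrete problems along a reflected ray. In this limit GMRES becomes a weighted polynomial approximation problem, whose error we bound from below.

**Proposition 3.2** (Factorization). *Let $\mathbf A$ and $\mathbf A_H$ be nonsingular and $kH\le1$. Then $\mathbf A\mathbf B_\varepsilon$ represents $T=K_hK_H^{-1}|_{\mathcal V_h}$, and*

$$\|T-I\|\lesssim\mu\sigma_H,\qquad\|T^{-1}-I\|\lesssim\mu\sigma_h. \tag{3.2}$$

*Moreover $Tg=g+i\varepsilon w$, where $w\in\mathcal V_h$ solves*

$$a_\varepsilon(w,v)=(g,v)-a(S_Hg,v)\qquad\text{for all }v\in\mathcal V_h. \tag{3.3}$$

*Proof.* For any matrix $\mathbf Q$, formula (1.2) and $\mathbf A=\mathbf A_\varepsilon+i\varepsilon\mathbf M$ give

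$$\mathbf A\mathbf B_\varepsilon=\mathbf A\mathbf A_\varepsilon^{-1}(\mathbf I-i\varepsilon\mathbf M\mathbf Q)=\mathbf I+i\varepsilon\mathbf M\mathbf A_\varepsilon^{-1}(\mathbf I-\mathbf A\mathbf Q). \tag{3.4}$$

For $\mathbf Q$ as in (1.2), the matrix $\mathbf M\mathbf Q$ represents $S_H$. The first expression in (3.4) is then $K_hK_H^{-1}$ by (2.2), and the second is (3.3). Finally,

$$T-I=(K_h-K_H)K_H^{-1},\qquad T^{-1}-I=(K_H-K_h)K_h^{-1},$$

so (3.2) follows from (2.3). ∎

By (3.2) we can fix $\Lambda=C(1+\mu\sigma_h)\ge1$ with $\|T^{-1}\|\le\Lambda$.

**Lemma 3.3** (Resolvent bound). *Let $\mathbf A,\mathbf A_H$ be nonsingular and let $kH$ be sufficiently small. There is $\theta\le\min(CkH,\pi/6)$ such that*

$$\|(T-z)^{-1}\|\lesssim\Lambda(1+\Lambda|z|)^2\qquad\text{for all }z\in i\,\Sigma(\Lambda,\theta).$$

*Proof.* Let $g\in\mathcal V_h$ and $f=(T-z)g$, and let $w$ be given by (3.3). Then

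$$(1-z)g=f-i\varepsilon w. \tag{3.5}$$

The right-hand side of (3.3) vanishes for $v\in\mathcal V_H$. Since $kH$ is small, Lemma 2.2(a) and the trace inequality give

$$\|w\|\lesssim H\|\nabla w\|,\qquad\big|a_\varepsilon(w,w)-\|\nabla w\|^2\big|\le C_1kH\|\nabla w\|^2. \tag{3.6}$$

Define $\theta$ by $\sin\theta=C_1kH\le1/2$.

The key step is to consider $y=w+(1-z)S_Hg$. By (3.3) and (3.5), for $v\in\mathcal V_h$,

$$a(y,v)-z\,a_\varepsilon(w,v)=i\varepsilon(w,v)+(1-z)(g,v)=(f,v). \tag{3.7}$$

We use this identity twice. First, writing $a_\varepsilon(w,v)=a(w,v)-i\varepsilon(w,v)$ shows that $y=S_hf+zK_h^{-1}w$. With $X=\varepsilon\|w\|$, this gives

$$\|y\|\lesssim\sigma_hk^{-1}\big(\|f\|+|z|X\big). \tag{3.8}$$

Second, take $v=y$ in (3.7). Since $y-w\in\mathcal V_H$, we have $a_\varepsilon(w,y)=a_\varepsilon(w,w)$. Since also $\operatorname{Im}a(y,y)\le0$, we obtain from (2.4) and (3.6)

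$$\frac{\|\nabla w\|^2}{16\Lambda}\le(\operatorname{Im}z-|z|\sin\theta)\|\nabla w\|^2\le\operatorname{Im}\big(z\,a_\varepsilon(w,w)\big)\le\|f\|\|y\|.$$

Combining this with (3.6) and (3.8) yields

$$X^2\lesssim k^4H^2\|\nabla w\|^2\lesssim\Lambda\mu\sigma_h\|f\|\big(\|f\|+|z|X\big).$$

As $\mu\sigma_h\lesssim\Lambda$, it follows that $X\lesssim\Lambda(1+\Lambda|z|)\|f\|$.

Finally, $|1-z|^{-1}\le2$ if $|z|\le1/2$, and otherwise $|1-z|^{-1}\le1/\operatorname{Im}z\le16\Lambda|z|$. Thus (3.5) gives $\|g\|\lesssim\Lambda(1+\Lambda|z|)^2\|f\|$. ∎

*Proof of Theorem 3.1(a) and (b).* If $k^3\ell^2$ is small, (2.3) and a Neumann series show that $K_\ell$ is invertible with $\|K_\ell^{-1}\|\lesssim k$. A function $u\in\mathcal V_\ell$ with $a(u,\cdot)=0$ on $\mathcal V_\ell$ satisfies $K_\ell u=0$, and so vanishes. Hence $S_\ell$ exists, and (2.2) gives $\sigma_\ell\lesssim1$. (This is the known preasymptotic stability bound; see [21].) Now (3.2) proves (a) for the shift $\varepsilon$.

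For a shift $0<\delta\le\varepsilon$, denote the preconditioned operator by $T_\delta$. The last expression in (3.4), together with (2.2), gives

$$T_\delta-I=\frac\delta\varepsilon\big(I-i(\varepsilon-\delta)S_h^\delta\big)(T-I).$$

By (2.1) the factor in front of $T-I$ has norm at most $1$. This completes (a).

Part (b) follows from Lemmas 2.3 and 3.3, because $\|T\|\lesssim1+\mu\sigma_H$. ∎

Part (c) is proved in the next section. The choice of inner product has little effect on these results.

**Corollary 3.4.** *If the fine meshes are quasi-uniform, all bounds on $\rho_n$ in Theorem 3.1 hold for GMRES in the Euclidean inner product, up to a factor independent of $n$, $k$, $h$ and $H$.*

*Proof.* The two methods minimize over the same set of residuals, and the condition number of $\mathbf M$ is bounded. ∎

## 4. Uniform meshes: Sharpness of the quadratic bound

In this section $\Omega=(0,1)^d$ and the meshes are uniform. On each simplex, $\partial_iu$ is the difference quotient along the unique edge parallel to $e_i$. The Dirichlet integral over a cube is therefore $\ell^{d-2}$ times a weighted sum of squared differences along the edges of the cube. For $d=2$ the weights are $1/2$. For $d=3$ they are $1/3$ on edges touching the main diagonal and $1/6$ on the others.

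### 4.1. Stability of the discrete problems

We need the following auxiliary estimate. Its proof is a discrete form of the Rellich multiplier argument behind Theorem 2.1. Centred differences serve as multipliers, as in [15].

**Lemma 4.1.** *If $k\ell$ is sufficiently small, then $S_\ell$ exists and $\sigma_\ell\lesssim1$.*

*Proof.* Let $u\in\mathcal V_\ell$ satisfy $a(u,v)=(f,v)$ for all $v\in\mathcal V_\ell$. It suffices to show that $\|u\|_{1,k}\lesssim\|f\|$. Taking $v=u$ gives

$$k\|u\|_\Gamma^2\le\|f\|\|u\|,\qquad\|u\|_{1,k}^2\le2\|\nabla u\|^2+\|f\|\|u\|. \tag{4.1}$$

*Step 1: slabs.* Let $u_j$ be the nodal values of $u$ on the plane $x_1=j\ell$, let $\delta_j=u_{j+1}-u_j$, and let $F$ be the face $x_1=0$. On a slab between consecutive planes, write $[\phi,\psi]$ for the finite element function with values $\phi$ on the left and $\psi$ on the right. Put

$$q(U,V)=\operatorname{Re}\int_{\rm slab}\big(\nabla U\cdot\nabla\bar V-k^2U\bar V\big).$$

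This real symmetric form is the same on all slabs. The gradient part of $q([\phi,\psi],[\phi',\psi'])$ is

$$\nu(\psi-\phi,\psi'-\phi')+\tau_0(\phi,\phi')+\tau_1(\psi,\psi'),$$

with positive semidefinite forms $\nu,\tau_0,\tau_1$. We abbreviate $\nu(\phi)=\nu(\phi,\phi)$, and so on. The edge weights above give

$$\ell\,\nu(\phi)\sim\|\phi\|_F^2,\qquad\tau(\phi):=\tau_0(\phi)+\tau_1(\phi)=\ell\|\nabla_\Gamma\phi\|_F^2,$$

where $\nabla_\Gamma$ is the tangential gradient.

For $d=2$ we have $\tau_0=\tau_1$. For $d=3$ the form $\tau_1-\tau_0$ involves only the edges in $\partial F$. On these edges it has weights $\pm\ell/6$, while $\tau$ has weights $\ell/2$. All nodal weights of $\nu$ are at least $\ell/6$. In both cases,

$$|(\tau_1-\tau_0)(\phi,\psi)|\le\tfrac16\sqrt{2\tau(\phi)}\sqrt{24\nu(\psi)}\le\tfrac23\big(\tau(\phi)+\nu(\psi)\big). \tag{4.2}$$

*Step 2: a slab energy.* For $0\le j<1/\ell$ let $U_j=[u_j,u_{j+1}]$ and $E_j=q(U_j,[u_{j+1},u_j])$. The gradient part of $q(U_j,U_j)-E_j=q(U_j,[-\delta_j,\delta_j])$ equals

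$$2\nu(\delta_j)+\tfrac12\tau(\delta_j)+\tfrac12(\tau_1-\tau_0)(u_{j+1})-\tfrac12(\tau_1-\tau_0)(u_j).$$

Its mass part is at most $Ck^2\ell\|u\|_{\rm slab}\|\partial_1u\|_{\rm slab}$ in modulus. Summing over $j$ gives

$$2\|\partial_1u\|^2+\sum_jE_j\le\operatorname{Re}(f,u)+\ell\|\nabla_\Gamma u\|_\Gamma^2+Ck\ell\|u\|_{1,k}^2. \tag{4.3}$$

*Step 3: a lower bound for $E_j$.* Let $v_j\in\mathcal V_\ell$ vanish at all nodes off the $j$th plane. On that plane let it equal $u_{j+1}-u_{j-1}$ if $j\ge1$, and $2\delta_0$ if $j=0$. Put $E_{-1}=q(U_0,[u_0-\delta_0,u_0])$. Expanding and using the symmetry of $q$, we find

$$E_j-E_{j-1}=\operatorname{Re}\big[(\nabla u,\nabla v_j)-k^2(u,v_j)\big]=\operatorname{Re}\big[(f,v_j)+ik(u,v_j)_\Gamma\big].$$

The sum $W=v_0+\dots+v_j$ satisfies

$$\|W\|\lesssim\ell\|\nabla u\|,\qquad\|W\|_\Gamma\lesssim\ell\|\nabla_\Gamma u\|_\Gamma+(\ell\,\nu(\delta_0))^{1/2}.$$

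The gradient part of $E_{-1}$ is $\nu(\delta_0)+\tau(u_0)+(\tau_1-\tau_0)(u_0,\delta_0)$. By (4.2) this is at least $\frac13(\nu(\delta_0)+\tau(u_0))$. The mass part is $O(k^2\ell\|u\|_\Gamma^2+k^2\ell^2\nu(\delta_0))$. We absorb the terms containing $\nu(\delta_0)$, using Young's inequality and the smallness of $k\ell$, and get

$$\ell^{-1}E_j\ge\tfrac13\|\nabla_\Gamma u\|_F^2-C\big(\|f\|\|\nabla u\|+k^2\|u\|_\Gamma^2+k\|u\|_\Gamma\|\nabla_\Gamma u\|_\Gamma\big).$$

*Step 4: conclusion.* Insert this bound into (4.3). The mesh is invariant under permutations of the coordinates and under reflection in the centre of $\Omega$, so the same argument applies to every face. Adding the $2d$ inequalities and using (4.1), we obtain

$$\|u\|_{1,k}^2+\|\nabla_\Gamma u\|_\Gamma^2\lesssim\|f\|\|u\|_{1,k}+k\|u\|_\Gamma\|\nabla_\Gamma u\|_\Gamma+k\ell\big(\|u\|_{1,k}^2+\|\nabla_\Gamma u\|_\Gamma^2\big).$$

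For small $k\ell$, Young's inequality and (4.1) give $\|u\|_{1,k}\lesssim\|f\|$. ∎

### 4.2. The limit along a reflected ray

Consider a sequence as in Theorem 3.1(c). After passing to a subsequence, $k^3\ell^2\to\mu_\ell$ for $\ell=h,H$, where $\mu_H=\mu_*$ and $0\le\mu_h\le\mu_*/4$. We test the discrete equations with narrow beams, a standard tool of geometric optics (cf. [17]).

Let $\omega=(\sqrt3/2,1/2)$, with a third component $0$ if $d=3$. Let $X(s)=X_0+s\omega$, where $X_0$ is the centre of $\Omega$. The folding map

$$\Pi:\mathbb R^d\to\overline\Omega,\qquad\Pi(X)_i=\operatorname{dist}(X_i,2\mathbb Z),$$

turns this line into a billiard trajectory. Its reflection times form the discrete set $\mathcal Z$ of those $s$ for which $X_1(s)$ or $X_2(s)$ is an integer. Since $\sqrt3$ is irrational, the two are never integers simultaneously.

The trajectory has finitely many self-intersections in any bounded time interval. Indeed, an intersection at times $s\ne s'$ requires $X_i(s')\equiv\pm X_i(s)\pmod2$ for $i=1,2$. Two plus signs contradict irrationality. Two minus signs would make both coordinates integers at time $(s+s')/2$. Mixed signs confine both $s-s'$ and $s+s'$ to discrete sets.

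Fix $\chi\in C_c^\infty(\omega^\perp)$ with unit $L^2$ norm, and let $\chi_k(y)=k^{(d-1)/8}\chi(k^{1/4}y)$. For a bounded, compactly supported function $b$ on $\mathbb R$, define

$$(\Phi_kb)(X(s)+y)=b(s)\chi_k(y)e^{iks},\qquad(J_kb)(x)=\sum_{\Pi(X)=x}(\Phi_kb)(X).$$

Then

$$\|J_kb\|\to\|b\|_{L^2(\mathbb R)}. \tag{4.4}$$

To see this, remove small intervals around the finitely many relevant reflection and intersection times. For large $k$, the map $\Pi$ is injective and locally isometric on the remaining tube. The removed parts have small norm, uniformly in $k$, because the number of terms in the sum is bounded.

For a bounded sequence $f_k$ in $L^2(\Omega)$ and $\mathsf f\in L^2(\mathbb R)$, write $f_k\rightsquigarrow\mathsf f$ if

$$(f_k,J_kb)\to(\mathsf f,b)_{L^2(\mathbb R)}\qquad\text{for all such }b.$$

By (4.4), a diagonal argument and the Riesz theorem, every bounded sequence has a subsequence with such a limit, and $\|\mathsf f\|_{L^2(\mathbb R)}\le\liminf\|f_k\|$ along it. Polarizing (4.4) gives $J_kb\rightsquigarrow b$.

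Two functions describe the limit problem. The first records the reflections:

$$R(X)=\prod_{i=1}^2r_i^{\lfloor X_i\rfloor},\qquad r_i=-\frac{1+\omega_i}{1-\omega_i}.$$

We write $R(s)=R(X(s))$. Then $|R(s)|\sim e^{\gamma s}$ with $\gamma=\sum_{i=1}^2\omega_i\log|r_i|>0$.

The second records the numerical dispersion. If $\omega'(s)$ is the direction of the folded trajectory, let

$$\kappa(s)=\frac1{12}\Big(1+\Big(\sum_i\omega_i'\Big)^2-\sum_i\omega_i'^4\Big)=\frac1{12}\Big(\frac{11}8\pm\frac{\sqrt3}2\Big)>0.$$

**Lemma 4.2** (Limit equations). *Let $\ell\in\{h,H\}$, $f_k\rightsquigarrow\mathsf f$ and $kS_\ell f_k\rightsquigarrow\mathsf v$. Then*

$$-2i\mathsf v'+\mu_\ell\kappa\,\mathsf v=\mathsf f\quad\text{on }\mathbb R\setminus\mathcal Z,\qquad R\mathsf v\in H^1_{\rm loc}(\mathbb R).$$

*Proof.* Let $b$ be smooth and compactly supported between two consecutive reflection times. For large $k$, the function $\phi=J_kb$ is a single beam supported away from $\Gamma$. For $u\in\mathcal V_\ell$ we then have

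$$a(u,I_\ell\phi)=\ell^d\sum_{x\text{ node}}u(x)\overline{L_\ell\phi(x)},\qquad L_\ell\phi(x)=-\Delta_\ell\phi(x)-k^2\sum_pc_p\,\phi(x+\ell p).$$

Here $\Delta_\ell$ is the $(2d+1)$-point Laplacian, and the mass weights satisfy $c_{-p}=c_p$ and $\sum_p c_p=1$. The nonzero off-centre weights are as follows:

- for $d=2$, $c_p=1/12$ when $\pm p=e_1,\ e_2,\ e_1+e_2$;
- for $d=3$, $c_p=1/20$ when $\pm p=e_i$ or $e_1+e_2+e_3$, and $c_p=1/30$ when $\pm p=e_i+e_j$ with $i\neq j$.

In both cases $\sum_pc_p(p\cdot\xi)^2=\frac16\big(|\xi|^2+(\sum_i\xi_i)^2\big)$. Taylor's formula therefore gives

$$
\begin{aligned}
L_\ell\phi&=(-\Delta-k^2)\phi-\frac{\ell^2}{12}\Big(\sum_i\partial_i^4+k^2\Delta+k^2\Big(\sum_i\partial_i\Big)^2\Big)\phi+O(k^6\ell^4)\\
&=k\,J_k(-2ib'+k^3\ell^2\kappa b)+O(k^{1/2}).
\end{aligned}
$$

The remainder bounds hold pointwise with an extra factor $\|\chi_k\|_\infty$, on a tube of volume $O(\|\chi_k\|_\infty^{-2})$. They therefore hold as written in the nodal $L^2$ norm.

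Take $u=S_\ell f_k$, which is $O(1/k)$ in $L^2$. Each interior hat function has integral $\ell^d$, and the beams vary by $O(k\ell\|\chi_k\|_\infty)$ over its support. So replacing the nodal sum by an integral, and $I_\ell\phi$ by $\phi$ in $(f_k,I_\ell\phi)$, causes errors $O(k\ell)$. In the limit, $(\mathsf f,b)=(\mathsf v,-2ib'+\mu_\ell\kappa b)$. This is the differential equation.

To handle the reflections, we pass to the continuous problem. By (2.3) and Lemma 4.1, the sequence $g_k=KK_\ell^{-1}f_k$ is bounded, so we may assume that $g_k\rightsquigarrow\mathsf g$. By (2.2),

$$g_k-i\varepsilon Sg_k=f_k-i\varepsilon S_\ell f_k.$$

Since $k/\varepsilon\to0$, this implies $kSg_k\rightsquigarrow\mathsf v$.

Now let $b\in C_c^\infty(\mathbb R)$, and define $\tilde J_kb$ like $J_kb$ but with the weight $R(X)$ in the sum. The function $\phi=\tilde J_kb$ is smooth up to $\Gamma$, and $\|\tilde J_kb-J_k(Rb)\|\to0$. Green's formula gives

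$$(g_k,\phi)=\big(Sg_k,(-\Delta-k^2)\phi\big)+\big(Sg_k,\partial_n\phi+ik\phi\big)_\Gamma.$$

In the first term, $(-\Delta-k^2)\phi=k\tilde J_k(-2ib')+O(k^{1/2})$ in $L^2(\Omega)$. In the second, the terms of order $k$ from an incident beam and its reflection cancel, because

$$(1+\omega_i)+r_i(1-\omega_i)=0.$$

Thus $\|\partial_n\phi+ik\phi\|_\Gamma=O(k^{1/4})$. Also $\|Sg_k\|_\Gamma^2\le k^{-1}\|g_k\|\|Sg_k\|=O(k^{-2})$. In the limit, $(R\mathsf g,b)=(R\mathsf v,-2ib')$ for all $b\in C_c^\infty(\mathbb R)$. Hence $R\mathsf v\in H^1_{\rm loc}(\mathbb R)$. ∎

### 4.3. Proof of Theorem 3.1(c)

*Upper bounds.* Lemma 4.1 and part (b) give the bound on $N$. Along the sequence we have $kH\to0$, so eventually $N\lesssim(1+\mu_*)^2$. For $\mu_*\ge c_0$, the upper bound in (3.1) follows from $\rho_n\le2\cdot2^{-n/N}$. For $\mu_*<c_0$ it follows from (a), because $(C\mu_*)^2(1+c/\mu_*^2)\le1$ when $c$ is small.

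*Lower bound.* Fix $n$. Pass to a subsequence along which $\rho_n$ tends to its lower limit and $\mu_h$ exists.

*Step 1: the right-hand side.* Define

$$m(s)=\tfrac12(\mu_H-\mu_h)\kappa(s)\sim\mu_*,\qquad t(s)=\int_0^sm,\qquad\alpha=\frac\gamma{\min m}\sim\frac1{\mu_*},$$

$$\vartheta(s)=R(s)^{-1}\exp\Big(-\frac{i\mu_H}2\int_0^s\kappa\Big).$$

Then $|\vartheta(s)|\sim e^{-\gamma s}$, so $e^{-\alpha t(s)}\lesssim|\vartheta(s)|\lesssim1$ for $s\ge0$. Let

$$G_0(t)=e^{it}\mathbf 1_{[0,1/\alpha]}(t),\qquad\mathsf f_0(s)=m(s)\vartheta(s)G_0(t(s)).$$

Changing variables gives $\|\mathsf f_0\|^2_{L^2(\mathbb R)}\lesssim\mu_*/\alpha$.

Let $f_k$ be the $L^2$ projection of $J_k\mathsf f_0$ onto $\mathcal V_h$. For $b\in C_c^\infty(\mathbb R\setminus\mathcal Z)$ we have $\|J_kb-I_hJ_kb\|\to0$. By density and (4.4), it follows that $\|f_k-J_k\mathsf f_0\|\to0$. Hence $f_k\rightsquigarrow\mathsf f_0$ and $\|f_k\|\to\|\mathsf f_0\|_{L^2(\mathbb R)}$.

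*Step 2: the limit of the Krylov vectors.* The operators $T$ and $kS_\ell$ are bounded along the sequence. After a further extraction,

$$T^jf_k\rightsquigarrow\mathsf f_j,\qquad kS_HT^jf_k\rightsquigarrow\mathsf v_j\qquad(0\le j\le n).$$

The identity $K_h^{-1}T=K_H^{-1}$ can be written as $kS_hT-kS_H=\frac k{i\varepsilon}(T-I)$, and the right-hand side tends to zero in norm. So $kS_hT^{j+1}f_k\rightsquigarrow\mathsf v_j$ as well. Applying Lemma 4.2 on both meshes, we get for $j<n$

$$\mathsf f_j=-2i\mathsf v_j'+\mu_H\kappa\mathsf v_j,\qquad\mathsf f_{j+1}=\mathsf f_j-2m\mathsf v_j\qquad\text{on }\mathbb R\setminus\mathcal Z.$$

Write $\mathsf f_j=m\vartheta\,G_j(t)$ and $\mathsf v_j=\frac i2\vartheta\,W_j(t)$. By Lemma 4.2, $W_j$ is locally absolutely continuous on all of $\mathbb R$. The two equations become

$$W_j'=G_j,\qquad G_{j+1}=G_j-iW_j.$$

If $G_j=0$ for $t<0$, then $W_j$ is constant there. This constant is zero, because $\mathsf v_j\in L^2(\mathbb R)$ and $|\vartheta(s)|\to\infty$ as $s\to-\infty$. By induction, every $G_j$ is supported in $[0,\infty)$ and

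$$G_{j+1}(t)=G_j(t)-i\int_0^tG_j.$$

The Laplace transforms are therefore

$$\widehat G_j(p)=\Big(1-\frac ip\Big)^j\,\frac{1-e^{-(p-i)/\alpha}}{p-i},\qquad\operatorname{Re}p>0.$$

*Step 3: the limit approximation problem.* For $q(z)=\sum_{j=0}^nq_jz^j$ put $\mathsf r_q=\sum_jq_j\mathsf f_j$. On the line $\operatorname{Re}p=\alpha$ we have $|1-e^{-(p-i)/\alpha}|\ge1-e^{-1}$. Plancherel's theorem gives

$$\|\mathsf r_q\|_{L^2(\mathbb R)}^2\gtrsim\mu_*\int_0^\infty\Big|\sum_jq_jG_j\Big|^2e^{-2\alpha t}\,dt\gtrsim\frac{\mu_*}\alpha\int_{\operatorname{Re}p=\alpha}|q(1-i/p)|^2\,\frac{\alpha\,|dp|}{\pi|p-i|^2}. \tag{4.5}$$

In particular $\mathsf r_q\ne0$ whenever $q\ne0$.

The measure in the last integral is the Poisson measure of the half-plane $\operatorname{Re}p<\alpha$ at the point $i$. The function

$$\psi(p)=q\Big(1-\frac ip\Big)\Big(\frac p{p-2\alpha}\Big)^n$$

is bounded and analytic in this half-plane, and $|\psi(p)|=|q(1-i/p)|$ on its boundary. The integral is thus at least $|\psi(i)|^2=|q(0)|^2(1+4\alpha^2)^{-n}$. We conclude that

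$$\|\mathsf r_q\|_{L^2(\mathbb R)}\ge c\,|q(0)|\,(1+4\alpha^2)^{-n/2}\,\|\mathsf f_0\|_{L^2(\mathbb R)}, \tag{4.6}$$

with $c$ independent of $n$ and $\mu_*$.

*Step 4: return to GMRES.* Let $q^{(k)}$ be an optimal residual polynomial of degree at most $n$ for $f_k$. Its coefficients are bounded in $k$. Otherwise we could divide by the norm of the coefficient vector and extract a limit $q\ne0$. Since $\|q^{(k)}(T)f_k\|\le\|f_k\|$, this limit would satisfy $\mathsf r_q=0$, contradicting (4.5).

Along a subsequence, then, $q^{(k)}\to q$ with $q(0)=1$, and $q^{(k)}(T)f_k\rightsquigarrow\mathsf r_q$. By (4.6),

$$\lim\rho_n\ge\liminf\frac{\|q^{(k)}(T)f_k\|}{\|f_k\|}\ge c\,(1+4\alpha^2)^{-n/2}.$$

Since $\alpha\sim1/\mu_*$, this is the lower bound in (3.1). ∎

## 5. A shifted coarse grid matrix

The two factors in Theorem 3.1(b) come from $\|T^{-1}\|$ and $\|T\|$. The second can be removed by adding absorption to the coarse problem. Complex shifts on coarse levels have been used before, for example in [4]. The next theorem specifies a size for the shift and gives the resulting iteration bound.

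Let $\mathbf B_{\varepsilon,\eta}$ be defined by (1.2) with $\mathbf Q=\mathbf P(\mathbf P^*\mathbf A_\eta\mathbf P)^{-1}\mathbf P^*$. We return to general convex $\Omega$ and shape-regular meshes.

**Theorem 5.1.** *There is a constant $C_*$ with the following property. Suppose that $\mathbf A$ is nonsingular, that $\sigma_h\le\sigma$, and that*

$$\eta:=C_*\,k\mu\log(2+\mu)\le k^2.$$

*Then, in the inner product induced by $\mathbf M^{-1}$,*

$$\rho_n(\mathbf A\mathbf B_{\varepsilon,\eta})\le2^{-\lfloor n/N\rfloor},\qquad N\le C_\sigma\big(1+\mu\log(2+\mu)\big),$$

*where $C_\sigma$ depends in addition on $\sigma$.*

The assumption on $\sigma_h$ holds with $\sigma\lesssim1$ if $k^3h^2\le c_0$, or if the fine mesh is uniform and $kh$ is small. The matrix $\mathbf A_H$ need not be invertible.

*Proof.* Take $C_*\ge2$, so that $kH\le1$. Let $\tilde K_\ell=I+i\varepsilon S_\ell^{\varepsilon+\eta}$. By (3.4) and (2.2), the preconditioned matrix represents

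$$\tilde T=K_h\tilde K_H^{-1}=T_0(I+E),\qquad T_0=K_h\tilde K_h^{-1},\qquad E=(\tilde K_h-\tilde K_H)(I-i\varepsilon S_H^\eta).$$

Lemma 2.2 and (2.1) give $\|E\|\lesssim k^2H^2(1+\varepsilon/\eta)\lesssim k\mu/\eta$. Choose $C_*$ so large that

$$\sin\theta:=\|E\|\le\frac1{4\log(2+\mu)}<\frac12.$$

The resolvent identity (2.2) yields

$$T_0=I+\varepsilon\eta\,S_h^\varepsilon S_h^\eta,\qquad T_0^{-1}=I-\varepsilon\eta\,S_h^{\varepsilon+\eta}S_h.$$

By (2.1), $\|T_0-I\|\le1$, so $\operatorname{Re}(T_0v,v)\ge0$ for all $v$. Moreover $\|\tilde T\|\le3$ and

$$\|\tilde T^{-1}\|\le\Lambda:=2\big(1+C_*\sigma\mu\log(2+\mu)\big).$$

Let $z\in-\Sigma(\Lambda,\theta)$, $g\in\mathcal V_h$ and $v=(I+E)g$. By (2.4),

$$\operatorname{Re}\big((\tilde T-z)g,v\big)\ge(-\operatorname{Re}z-|z|\sin\theta)\|g\|^2\ge\frac{\|g\|^2}{16\Lambda}.$$

Hence $\|(\tilde T-z)^{-1}\|\le24\Lambda$, and Lemma 2.3 gives $N\lesssim\Lambda^{1+\theta}$. The claim follows because $\theta\log\Lambda$ is bounded in terms of $\sigma$. ∎

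## 6. Conclusions

With exact solves, the two-level shifted Laplace preconditioner of [10] converges independently of the wavenumber as soon as $k^3H^2$ is small, and the exponent in this condition cannot be improved. On uniform meshes of a square or cube, the worst-case iteration count beyond the threshold is of order $(k^3H^2)^2$ in the high-frequency limit. Under the assumptions of Theorem 5.1, a coarse shift makes the count linear in $k^3H^2$ up to a logarithm.

The lower bound is proved for $k\to\infty$ with $k^3H^2$ convergent, and we do not claim it when $k^3H^2$ grows like a power of $k$. On unstructured meshes beyond the threshold, Theorem 3.1(b) involves stability constants that we have not estimated. Inexact solves and the multilevel variant tested in [10] are not covered.

## References

1. C. Amrouche, C. Bernardi, M. Dauge, V. Girault, *Vector potentials in three-dimensional non-smooth domains*, Math. Methods Appl. Sci. 21 (1998).
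2. B. Beckermann, S. A. Goreinov, E. E. Tyrtyshnikov, *Some remarks on the Elman estimate for GMRES*, SIAM J. Matrix Anal. Appl. 27 (2005).
3. P.-H. Cocquet, M. J. Gander, *How large a shift is needed in the shifted Helmholtz preconditioner for its effective inversion by multigrid?*, SIAM J. Sci. Comput. 39 (2017).
4. S. Cools, B. Reps, W. Vanroose, *A new level-dependent coarse grid correction scheme for indefinite Helmholtz problems*, arXiv:1211.4752.
5. Y. A. Erlangga, R. Nabben, *On a multilevel Krylov method for the Helmholtz equation preconditioned by shifted Laplacian*, Electron. Trans. Numer. Anal. 31 (2008).
6. Y. A. Erlangga, C. W. Oosterlee, C. Vuik, *A novel multigrid based preconditioner for heterogeneous Helmholtz problems*, SIAM J. Sci. Comput. 27 (2006).
7. J. Galkowski, E. A. Spence, *Convergence theory for two-level hybrid Schwarz preconditioners for high-frequency Helmholtz problems*, arXiv:2501.11060.
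8. J. Galkowski, E. A. Spence, P.-H. Tournier, *Two-level hybrid Schwarz preconditioners with preasymptotic piecewise-polynomial coarse spaces for the high-frequency Helmholtz equation*, arXiv:2610.11774.
9. M. J. Gander, I. G. Graham, E. A. Spence, *Applying GMRES to the Helmholtz equation with shifted Laplacian preconditioning: what is the largest shift for which wavenumber-independent convergence is guaranteed?*, Numer. Math. 131 (2015).
10. L. García Ramos, R. Nabben, *A two-level shifted Laplace preconditioner for Helmholtz problems: Field-of-values analysis and wavenumber-independent convergence*, arXiv:2006.08750.
11. L. García Ramos, O. Sète, R. Nabben, *Preconditioning the Helmholtz equation with the shifted Laplacian and Faber polynomials*, Electron. Trans. Numer. Anal. 54 (2021).
12. V. Girault, P.-A. Raviart, *Finite Element Methods for Navier–Stokes Equations*, Springer, 1986.
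13. I. G. Graham, E. A. Spence, *Theory of two-level Schwarz preconditioners with piecewise-polynomial coarse spaces for the high-frequency Helmholtz equation*, arXiv:2501.15976.
14. U. Hetmaniuk, *Stability estimates for a class of Helmholtz problems*, Commun. Math. Sci. 5 (2007).
15. J. A. Infante, E. Zuazua, *Boundary observability for the space semi-discretizations of the 1-D wave equation*, M2AN Math. Model. Numer. Anal. 33 (1999).
16. J. M. Melenk, *On Generalized Finite Element Methods*, PhD thesis, University of Maryland, 1995.
17. J. Ralston, *Gaussian beams and the propagation of singularities*, in Studies in Partial Differential Equations, MAA Stud. Math. 23, 1982.
18. A. H. Sheikh, D. Lahaye, C. Vuik, *On the convergence of shifted Laplace preconditioner combined with multilevel deflation*, Numer. Linear Algebra Appl. 20 (2013).
19. C. C. Stolk, *A two-grid method with dispersion matching for finite-element Helmholtz problems*, arXiv:2509.17494.
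20. C. C. Stolk, M. Ahmed, S. K. Bhowmik, *A multigrid method for the Helmholtz equation with optimized coarse grid corrections*, arXiv:1304.4103.
21. H. Wu, *Pre-asymptotic error analysis of CIP-FEM and FEM for the Helmholtz equation with high wave number. Part I: linear version*, IMA J. Numer. Anal. 34 (2014).
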